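# A Semicircle Law and an Efficiency Bound for Maximal Mean Variance in High-Dimensional Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal mean variance (MMV) method of Chen, Wu, Yao and Zhang reduces dimension by maximizing a kernel-smoothed dependence index over projections. It has been reported, without supporting theory, to work well when the dimension $p$ exceeds the sample size $n$. We find the limiting behaviour of its global maximizer for two equiprobable normal classes whose common covariance has effective rank much larger than $n$. The kernel may be any symmetric density with finite variance. The bandwidth $b$, in units of the projected noise, satisfies $1/n\ll b\ll1$. The projected training noise then follows a truncated semicircle law. At every signal strength, the first MMV direction is asymptotically more than $54^\circ$ from Fisher's direction, and for very strong signals it becomes orthogonal to it. For identity covariance, a uniformly random mean direction and the critical signal strength, the best classifier based on any fixed number of MMV indexes has efficiency exactly $64/(9\pi^2)\approx0.72$ relative to the optimal rule. For regular kernels, a large bandwidth restores full efficiency.

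*Keywords*: Classification; Mean variance index; High dimension, low sample size; Lower bound; Semicircle law.

*MSC2010 subject classifications*: Primary 62H30; secondary 62G20

## 1 Introduction

Sufficient dimension reduction replaces a long vector of predictors by a few linear combinations. Slice-based methods such as that of Li (1991) are constrained by the number of classes when the response is categorical. An alternative is to maximize a measure of separation between the projected classes, as in Zhang, Mai and Zou (2020). The MMV method of Chen, Wu, Yao and Zhang (2018) does this with a smoothed form of the mean variance index of Cui, Li and Zhong (2015).

Chen et al. show that in linear discriminant analysis (LDA) the first population MMV direction is Fisher's direction. No precision matrix has to be estimated, so they recommend MMV for $n<p$, followed by a classifier of the user's choice. The consistency theorem of their 2018 paper, however, requires $p^{p/2}=o(\sqrt n)$. The journal version reports good performance for $n\ll p$ and notes that this has no theoretical guarantee.

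Other classifiers are well understood in high dimensions. Hall, Marron and Neeman (2005) described the nearly orthogonal geometry of the data, and Ahn and Marron (2010) studied directions on which each class piles onto one point. Carmichael and Marron (2017) related the support vector machine to the mean difference and data piling directions. Muthukumar et al. (2021) and Wang and Thrampoulidis (2020) showed that it coincides with least squares interpolation under sufficient overparameterization. Huang and Yang (2019) obtained exact limits for margin-based methods when $p/n$ is fixed. These analyses use convexity or closed forms, and MMV has neither. Moreover, when $p\gg n$ the sample index has the same limit at many quite different directions, so its maximizer is decided by a term that tends to zero.

In this article we identify that term and solve the resulting variational problem. We consider global maximizers, two equiprobable normal classes of large effective rank, and the bandwidths specified in Section 2.2. There are two main results.

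1. The cosine between the first MMV direction and the mean vector has an explicit limit, which does not depend on the kernel. Its square is always below $1/3$, and it returns to zero as the signal grows.
2. For identity covariance and a uniformly random mean of critical length, every classifier based on a fixed number of MMV indexes needs asymptotically at least $9\pi^2/64\approx1.39$ times as many observations as the optimal rule. This constant is attained. The later indexes have asymptotically maximal sample mean variance, yet carry no signal.

The proofs draw on three earlier ideas. The first is the relation between scores and cyclic triples in a tournament (Kendall and Babington Smith, 1940). The second is the subdivision argument for short-range energies, developed in general form by Hardin, Saff and Vlasiuk (2020). The third is that the semicircle density minimizes $\int f^3$ at fixed variance, a case of the moment–entropy inequality of Lutwak, Yang and Zhang (2005). We prove the versions that we need.

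Section 2 defines the estimator and the model. Section 3 gives the limit of the first direction, and Section 4 treats classification error and the role of the bandwidth. Section 5 concludes, and the Appendix contains the proofs.

## 2 Method

### 2.1 Mean variance index and its maximizers

Let $(Y_i,X_i)$, $1\le i\le n$, be a training sample with $Y_i\in\{-1,1\}$ and $X_i\in\mathbb R^p$. Denote the class sizes by $n_\pm$ and put $\hat p_\pm=n_\pm/n$. Let $K$ be a kernel with distribution function $H$, and let $h>0$. For a unit vector $\beta$, set
$$
\hat F_\pm(x)=\frac1{n_\pm}\sum_{j:\,Y_j=\pm1}H\Big(\frac{x-\beta^TX_j}{h}\Big),\qquad \hat F=\hat p_+\hat F_++\hat p_-\hat F_- .
$$
The sample index of Chen et al. is
$$
MV_n(\beta)=\frac1n\sum_{i=1}^n\sum_{\pm}\hat p_\pm\{\hat F_\pm(\beta^TX_i)-\hat F(\beta^TX_i)\}^2=\hat p_+\hat p_-D(\beta),
$$
where
$$
D(\beta)=\frac1n\sum_{i=1}^n\{\hat F_+(\beta^TX_i)-\hat F_-(\beta^TX_i)\}^2 .
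$$
The direction $\hat\beta_1$ maximizes $MV_n$ over unit vectors, and $\hat\beta_j$ maximizes it over unit vectors orthogonal to $\hat\beta_1,\dots,\hat\beta_{j-1}$. Ties may be broken by any measurable rule based on the training sample.

To fix signs, define
$$
\theta(\beta)=\frac1{n_+n_-}\sum_{i:\,Y_i=1}\ \sum_{j:\,Y_j=-1}H\Big(\frac{\beta^TX_j-\beta^TX_i}{h}\Big).
$$
For symmetric $K$, replacing $\beta$ by $-\beta$ preserves $D$ and changes $\theta$ into $1-\theta$. Unless stated otherwise we take $\theta(\hat\beta_j)\le1/2$, so that the positive class lies to the right.

### 2.2 Model and conditions

The observations are i.i.d. from the LDA model
$$
P(Y_i=\pm1)=\tfrac12,\qquad X_i=Y_i\mu+W_i,\qquad W_i\sim N(0,\Sigma),\tag{2.1}
$$
where $W_i$ is independent of $Y_i$, $\mu\ne0$, and $\Sigma$ is positive definite. The quantities $p,\mu,\Sigma,h$ depend on $n$, and $h$ may depend on the training sample. Write
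$$
u=\frac{\mu}{\|\mu\|},\qquad \tau=\operatorname{tr}\Sigma,\qquad \sigma=\sqrt{\tau/n},\qquad t_n=\frac{\|\mu\|^2}{\sigma^2},\qquad b=\frac h\sigma .
$$
Matrix norms are operator norms. We use three conditions.

(1) $\tau/(n\|\Sigma\|)\to\infty$ and $t_n\to t\in[0,\infty]$.

(2) $K$ is a fixed symmetric probability density with $\int x^2K(x)\,dx<\infty$.

(3) $b\to0$ and $nb\to\infty$ in probability.

For $\Sigma=I$, the first part of Condition (1) says that $p/n\to\infty$. Under this condition, $\sigma$ is asymptotically the largest root mean square of a projection of the training noise. Condition (2) covers the usual nonnegative kernels.

Condition (3) covers the order $n^{-1/3}$ used by Chen et al. If $h\asymp n^{-1/3}$ and $\tau\asymp p$, it holds for $n\ll p\ll n^{7/3}$. If $h$ is a constant multiple of $n^{-1/3}$ times the sample standard deviation of the projections on the mean difference direction, then $b\asymp n^{-1/3}$ whenever $t<\infty$, with no upper bound on $p$.

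## 3 Inconsistency and the semicircle law

For $q\in[0,1]$, let $S_q$ have the truncated semicircle density
$$
\omega_q^{-1}\sqrt{1-x^2}\quad(-q\le x\le1),\qquad \omega_q=\int_{-q}^1\sqrt{1-x^2}\,dx .
$$
Its mean is
$$
m_q=\frac{(1-q^2)^{3/2}}{3\omega_q},
$$
which decreases from $4/(3\pi)$ to $0$. Hence, for $t<\infty$, the equation $q=t\,m_q$ has a unique solution $q\in[0,1)$. For $t=\infty$ put $q=1$. With this $q$, define
$$
r=\frac{2}{\sqrt{1+qm_q}},\qquad V^*=rS_q,\qquad a(t)=\Big(\frac{4qm_q}{1+qm_q}\Big)^{1/2}.\tag{3.1}
$$

**Theorem 1.** *Under model (2.1) and Conditions (1)–(3), the following hold, with all limits in probability.*

*(i) For every sequence of nonrandom unit vectors $g\in\mathbb R^p$,*
$$
g^T\hat\beta_1-a(t)\,g^Tu\to0 .
$$
*In particular, $u^T\hat\beta_1\to a(t)$.*

*(ii) We have $\max_{t\in[0,\infty]}a(t)^2<1/3$ and $a(\infty)=0$. Thus, with probability tending to one, the angle between the lines spanned by $\hat\beta_1$ and $\Sigma^{-1}\mu$ exceeds $\arccos(1/\sqrt3)>54^\circ$. If $t=\infty$, this angle tends to $90^\circ$.*

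*(iii) Within each class, the empirical law of $Y_i\hat\beta_1^TW_i/\sigma$ converges weakly to the law of $V^*$, together with its second moment. If $t=0$, the empirical law of all $n$ projections $\hat\beta_1^TX_i/\sigma$ converges in the same sense to the semicircle law, with density $(2\pi)^{-1}\sqrt{4-x^2}$ on $[-2,2]$.*

The mechanism is as follows. When $p\gg n$, separating the training classes is easy. Among separating directions, the smoothed index favours those that spread each class out, because its deficit from the maximum is governed by $b^2\int f^3$, where $f$ is the density of a projected class. Spread within a class can only come from noise. A stronger signal lets MMV separate the classes with less weight on $\mu$, and it puts the remaining weight on noise.

Table 1 evaluates (3.1) and compares it with the limit for the sample mean difference, given in Theorem 3. For $\Sigma=I$ and $t=\infty$, the mean difference is consistent for Fisher's direction, while MMV is asymptotically orthogonal to it.

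**Table 1.** Limiting squared cosine with $\mu$ (rounded)

| $q$ | 0.10 | 0.25 | 0.43 | 0.60 | 0.80 | 0.95 | 1 |
|---|---|---|---|---|---|---|---|
| Signal $t$ | 0.27 | 0.85 | 2.11 | 4.74 | 16.5 | 146 | $\infty$ |
| MMV, $a(t)^2$ | 0.143 | 0.273 | 0.323 | 0.283 | 0.149 | 0.025 | 0 |
| Mean difference, $t/(1+t)$ | 0.212 | 0.460 | 0.678 | 0.826 | 0.943 | 0.993 | 1 |

Normality enters the proof of Theorem 1 only through Lemma 1. The theorem therefore holds for any noise that satisfies the conclusions of that lemma, provided $p\ge n+2$.

## 4 MMV in classification

### 4.1 A sharp lower bound for two-step classifiers

A large angle need not imply a large error. If $0<t<\infty$, Theorem 1 gives $\mu^T\hat\beta_1/\|\Sigma\|^{1/2}\to\infty$, so the rule $\operatorname{sign}(\hat\beta_1^TX)$ has error tending to zero. To compare classifiers we therefore take the smaller signal strength at which the optimal error has a nontrivial limit:
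$$
\Sigma=I,\quad \frac pn\to\infty,\quad \mu\text{ uniform on the sphere of radius }\rho,\quad \frac{n\rho^4}{p}\to s\in(0,\infty).\tag{4.1}
$$
Here (2.1) holds conditionally on $\mu$, and $t=0$. Errors are averaged over $\mu$, the training sample and a new observation $(Y,X)$. We write $\Phi$ for the standard normal distribution function.

**Theorem 2.** *Assume (4.1) and Conditions (2)–(3), and fix $d\ge1$.*

*(i) The smallest error among all classifiers tends to $\Phi(-\sqrt s)$.*

*(ii) In probability, $MV_n(\hat\beta_j)\to1/12$ for every $j\le d$, while*
$$
\mu^T\hat\beta_1\to\frac{8}{3\pi}\sqrt s,\qquad \mu^T\hat\beta_j\to0\quad(2\le j\le d).
$$

*(iii) Every sequence of classifiers that are functions of the training sample and of $(\hat\beta_1^TX,\dots,\hat\beta_d^TX)$ satisfies*
$$
\liminf_{n\to\infty}\ \mathrm{error}\ \ge\ \Phi\Big(-\frac8{3\pi}\sqrt s\Big).
$$
*The error of $\operatorname{sign}(\hat\beta_1^TX)$ converges to this bound.*

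Part (i) is the classical limit for the mean difference rule, included as the benchmark. Since $s$ is proportional to $n$, part (iii) says that MMV has efficiency $64/(9\pi^2)$. For example, an optimal error of $5\%$ becomes $8.1\%$, and an optimal error of $1\%$ becomes $2.4\%$. The bound covers MMV followed by LDA, logistic regression, a support vector machine, nearest neighbours or any other rule. Being a bound on the average over the sphere, it also bounds the worst-case error.

By Lemma 2 below, $MV_n$ never exceeds $1/12$. Part (ii) thus shows that the later directions look asymptotically perfect on the training sample although they carry no signal. Stopping when the sample index is close to zero cannot recover the structural dimension, which is one.

### 4.2 Other bandwidths

The loss disappears if the bandwidth is large compared with the whole projected sample.

**Theorem 3.** *Assume (2.1) and Conditions (1)–(2). Let $K$ be bounded and continuous at $0$, with $K(0)>0$, and let $b/\sqrt{1+t_n}\to\infty$ in probability. Choose the sign of $\hat\beta_1$ so that $\hat\beta_1^T(\bar X_+-\bar X_-)\ge0$, where $\bar X_\pm$ are the class means. Then*
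$$
(u^T\hat\beta_1)^2\to\frac t{1+t}
$$
*in probability, the limit being $1$ if $t=\infty$. The same limit holds for the direction of $\bar X_+-\bar X_-$. Under (4.1), with such a kernel and bandwidth, the error of $\operatorname{sign}(\hat\beta_1^TX)$ tends to $\Phi(-\sqrt s)$.*

The other half of Condition (3) cannot simply be dropped either. If $K$ is supported in $[-1,1]$ and $nb\to0$, any prescribed value of $u^T\hat\beta_1$ in $[0,1)$ is attained by some global maximizer, with probability tending to one. This is verified at the end of the Appendix.

## 5 Conclusion

For two equiprobable normal classes and bandwidths satisfying Condition (3), consistency of the global MMV maximizer cannot be extended to effective rank much larger than $n$, however strong the signal. In the isotropic problem (4.1), the exact price in classification is the factor $64/(9\pi^2)$. It cannot be improved by another kernel satisfying Condition (2), by a fixed number of further indexes, or by the choice of the final classifier. Oversmoothing removes it.

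The results do not describe local maximizers or bounded $p/n$. In particular, they do not conflict with the simulations of Chen et al. (2018), where $p/n\le2.5$. We leave those two cases open.

## 6 Appendix

Let $\mathbb X$ and $W$ be the $n\times p$ matrices with rows $X_i^T$ and $W_i^T$, and let $y=(Y_1,\dots,Y_n)^T$. On $\mathbb R^n$ write $\langle v,w\rangle_n=v^Tw/n$, with norm $\|\cdot\|_n$. To each $\beta$ we attach
$$
\alpha=u^T\beta,\qquad w=W\beta/\sigma,\qquad z=\mathbb X\beta/\sigma=\alpha\sqrt{t_n}\,y+w .
$$
We denote by $\nu_\pm$ the empirical laws of the $z_i$ in the two classes.

### 6.1 Proof of Theorem 1

**Lemma 1.** *Under Condition (1), $\|WW^T/\tau-I_n\|\to0$ and $\|Wg\|^2/\tau\to0$ in probability, for any nonrandom unit vectors $g$.*

*Proof.* The second claim follows from $E\|Wg\|^2\le n\|\Sigma\|$. For a unit vector $x\in\mathbb R^n$ we have $W^Tx\sim N(0,\Sigma)$. Gaussian concentration gives, for fixed $\epsilon>0$ and large $n$,
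$$
P\big(\big|\|W^Tx\|^2/\tau-1\big|>\epsilon\big)\le2\exp(-c_\epsilon\tau/\|\Sigma\|),\qquad c_\epsilon>0.
$$
The unit sphere has a $1/4$-net of at most $9^n$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. A union bound proves the first claim. ∎

To prove convergence in probability, it suffices to show that every subsequence has a further subsequence that converges almost surely to the stated limit. We may therefore fix a realization along which the limits of Lemma 1 hold for $g$ and $u$, $\hat p_\pm\to1/2$, and the bandwidth condition holds. The argument is then deterministic.

Let $M$ be the $(n+1)\times p$ matrix with first row $u^T$ and remaining rows $W/\sqrt\tau$. Then $\|MM^T-I\|\to0$ and $\|M\beta\|^2=\alpha^2+\|w\|_n^2$. This has two consequences.

**(A)** Uniformly over unit vectors $\beta$, $\alpha^2+\|w\|_n^2\le1+o(1)$.

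**(B)** For fixed $c<1$ and large $n$, every pair $(\alpha,w)$ with $\alpha^2+\|w\|_n^2\le c$ arises from a unit vector $\beta$.

For (B), the solution of least norm has norm below one. We complete it to a unit vector by adding an element of $\ker M$, which is nontrivial because $p\ge n+2$.

Next we express $D$ through a random tournament. A player of strength $x_i$ beats one of strength $x_j$ with probability $H_{ij}=H((x_i-x_j)/b)$, and games are independent given the strengths. Note that $H_{ij}+H_{ji}=1$. Three players form a cycle with probability
$$
C_b(x_1,x_2,x_3)=H_{12}H_{23}H_{31}+H_{21}H_{32}H_{13}.
$$
For a probability measure $\nu$, put $T_b(\nu)=\int C_b\,d\nu^{\otimes3}$. This is invariant under translation and reflection of $\nu$.

In a cycle, either the weakest player beats the strongest, or the weakest beats the middle player and the middle player beats the strongest. With $\bar H=1-H$, it follows that
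$$
C_b(x_1,x_2,x_3)\le2\bar H\Big(\frac{\max_ix_i-\min_ix_i}{2b}\Big).\tag{6.1}
$$
By Condition (2), $\int_0^\infty x\bar H(x)\,dx<\infty$, and $x^2\bar H(x)\to0$ as $x\to\infty$.

**Lemma 2.** *Let $\bar T=\hat p_+T_b(\nu_+)+\hat p_-T_b(\nu_-)$. For every $\beta$,*
$$
\frac{\bar T}3+\min(\hat p_+,\hat p_-)\,\theta(1-\theta)\ \le\ \frac13-D\ \le\ \frac{\bar T}3+2\theta .
$$

*Proof.* Let $A_\pm(x)=\int H((x-x')/b)\,d\nu_\pm(x')$, so that $D=\sum_\pm\hat p_\pm\int(A_+-A_-)^2d\nu_\pm$. Put
$$
O_+=\int A_-(1-A_-)\,d\nu_+,\qquad O_-=\int A_+(1-A_+)\,d\nu_- .
$$
Let $c_+$ be the probability of a cycle among independent players drawn from $\nu_+,\nu_-,\nu_-$. Define $c_-$ in the same way from $\nu_-,\nu_+,\nu_+$.

Among three players, either there is a cycle or exactly one player beats both others. Therefore
$$
3\int A_+^2d\nu_+=1-T_b(\nu_+),\qquad 2\int A_+A_-\,d\nu_++\int A_+^2d\nu_-=1-c_- .
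$$
Also $\int A_-d\nu_+=1-\theta$ and $\int A_+d\nu_-=\theta$. Together these give
$$
\int(A_+-A_-)^2d\nu_+=\tfrac13\{1-T_b(\nu_+)\}+c_--O_+-O_- .
$$
Combining this with the symmetric identity for $\nu_-$, we obtain
$$
\tfrac13-D=\tfrac13\bar T+O_++O_--\hat p_+c_--\hat p_-c_+ .\tag{6.2}
$$

For any three strengths,
$$
C_b(x_0,x_1,x_2)=\tfrac12(H_{01}H_{20}+H_{02}H_{10})+(H_{12}-\tfrac12)(H_{01}-H_{02}).
$$
The last product is nonpositive because $H$ is nondecreasing. Integrating over $x_0\sim\nu_+$ and $x_1,x_2\sim\nu_-$ gives $c_+\le O_+$, and likewise $c_-\le O_-$. Hence the sum of the last four terms of (6.2) lies between $\hat p_+O_++\hat p_-O_-$ and $O_++O_-$.

Clearly $O_\pm\le\theta$, so it remains to show that $\theta(1-\theta)\le O_++O_-$. Draw players $1,2$ from $\nu_+$ and $1',2'$ from $\nu_-$, independently. The event that $1'$ beats $1$ and $2$ beats $2'$ has probability $\theta(1-\theta)$. According to the result of the game between $2$ and $1'$, it implies one of two events: $2$ beats $1'$ and $1'$ beats $1$, or $1'$ beats $2$ and $2$ beats $2'$. These have probabilities $O_-$ and $O_+$. ∎

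For a law or random variable with density $f$, write $J=\int f^3$. Put $J=\infty$ if there is no density.

The next lemma identifies the limit of $T_b/b^2$. A Taylor expansion would not suffice, because clustering at scale $b$ can lower $T_b$. For the uniform kernel on $[-1,1]$, the uniform law on $[0,1]$ has $T_b\sim b^2/2$, whereas the uniform law on a grid of mesh $b$ in $[0,1]$ has $T_b\sim b^2/4$. The lemma shows that clustering changes only a constant factor.

**Lemma 3.** *There is a constant $\kappa\in(0,\infty)$, depending only on $K$, for which the following hold as $b\to0$.*

*(a) If probability measures $\nu_n$ converge weakly to $\nu$, then $\liminf T_b(\nu_n)/b^2\ge\kappa J(\nu)$.*

*(b) Let $V$ be a bounded random variable with $V\ge l$ and $J(V)<\infty$. Let $0<\epsilon<1$, and let the integers $N$ satisfy $Nb\to\infty$. For large $n$ there are points $v_1,\dots,v_N\ge l+\epsilon^2$, with empirical law $\nu_n$, such that*
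$$
\Big(\frac1N\sum_iv_i^2\Big)^{1/2}\le(EV^2)^{1/2}+2\epsilon,\qquad \limsup\frac{T_b(\nu_n)}{b^2}\le\frac{\kappa J(V)}{(1-\epsilon)^2}.
$$

*Proof.* Let $e(L)$ be the minimum of $T_1$ over probability measures on $[0,L]$, which exists because $C_1$ is continuous. Set $\kappa=\sup_{L>0}L^2e(L)$. Since $C_1(0,0,0)=1/4$, we have $e(L)>0$ for small $L$, so $\kappa>0$. The uniform law on $[0,L]$ and (6.1) give
$$
L^2e(L)\le\iint_{\mathbb R^2}C_1(0,x,x')\,dx\,dx'<\infty,
$$
so $\kappa<\infty$.

Suppose $\nu$ gives masses $P_k$ to the cells $[kLb,(k+1)Lb)$. Discarding all triples that do not lie in one cell yields
$$
T_b(\nu)\ge e(L)\sum_kP_k^3 .\tag{6.3}
$$
For $b=1$, a measure on $[0,L']$ meets at most $L'/L+1$ cells. By convexity, $e(L')\ge e(L)(L'/L+1)^{-2}$. Letting $L'\to\infty$ and then taking the supremum over $L$ shows that
$$
\lim_{L\to\infty}L^2e(L)=\kappa.\tag{6.4}
$$

(a) Let $f_n$ be the histogram density of $\nu_n$ on the cells above. By (6.3), $T_b(\nu_n)/b^2\ge L^2e(L)\int f_n^3$. The laws with densities $f_n$ converge weakly to $\nu$. The functional $J$ is weakly lower semicontinuous, since
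$$
J(\nu)^{1/3}=\sup\Big\{\int\varphi\,d\nu:\ \varphi\in C_c(\mathbb R),\ \|\varphi\|_{3/2}\le1\Big\}.
$$
Take the lower limit in $n$, and then the supremum over $L$.

(b) Let $Q_k=P\{l+k\epsilon\le V<l+(k+1)\epsilon\}$ for $k\ge0$. Hölder's inequality gives $\sum_kQ_k^3\le\epsilon^2J(V)$. On each interval $I_k=[l+k\epsilon+\epsilon^2,\ l+(k+1)\epsilon]$ choose a probability measure minimizing $T_b$. Let $\eta_n$ be the mixture of these measures with weights $Q_k$. Distinct intervals are at least $\epsilon^2$ apart, so (6.1) and (6.4) give
$$
T_b(\eta_n)\le e\Big(\frac{\epsilon(1-\epsilon)}b\Big)\sum_kQ_k^3+2\bar H\Big(\frac{\epsilon^2}{2b}\Big)\le\Big\{\frac{\kappa J(V)}{(1-\epsilon)^2}+o(1)\Big\}b^2 .
$$

Draw $v_1,\dots,v_N$ independently from $\eta_n$. Separating the triples with repeated indices, we have
$$
ET_b(\nu_n)\le T_b(\eta_n)+\frac3N\,EC_b(v_1,v_1,v_2)+\frac1{N^2}.
$$
Fix $L$ with $e(L)>0$, and let $P_k$ be the cell masses of $\eta_n$. By Cauchy–Schwarz and (6.3), $\sum_kP_k^2\le(\sum_kP_k^3)^{1/2}=O(b)$. Hence, by (6.1),
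$$
EC_b(v_1,v_1,v_2)\le2\sum_{j\in\mathbb Z}\bar H\big((|j|-1)_+L/2\big)\sum_kP_kP_{k+j}=O(b).
$$
Since $Nb\to\infty$, it follows that $ET_b(\nu_n)\le T_b(\eta_n)+o(b^2)$.

A variable with law $\eta_n$ can be coupled to lie within $\epsilon$ of $V$. By Chebyshev's inequality, the required moment bound therefore holds with probability $1-o(1)$. On this event, the conditional expectation of $T_b(\nu_n)$ is at most $(1+o(1))ET_b(\nu_n)$. Some realization thus satisfies both bounds. ∎

We turn to the limiting variational problem. Integrating
$$
\frac{d}{dx}\{x(1-x^2)^{3/2}\}=(1-4x^2)\sqrt{1-x^2}
$$
over $[-q,1]$ gives $ES_q^2=(1-3qm_q)/4$. It follows from (3.1) that
$$
a(t)^2+E(V^*)^2=1,\qquad E\{(V^*+rq)V^*\}=1 .\tag{6.5}
$$
For $t<\infty$, the relation $q=tm_q$ also gives
$$
a(t)\sqrt t=rq,\qquad \sqrt t\,EV^*=a(t).\tag{6.6}
$$

**Lemma 4.** *Suppose $EV^2<\infty$ and $J(V)<\infty$. Realize $V$ and $V^*$ as their quantile functions evaluated at the same uniform variable. If $V\ge l$ for a finite $l$, then*
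$$
E\{(V-l)V^*\}\ge\{J(V^*)/J(V)\}^{1/2}.
$$
*If $t=\infty$, then $E(VV^*)$ satisfies the same bound, with no lower bound on $V$ required.*

*Proof.* Let $F$ and $f$ be the distribution function and density of $V$, and let $F^*$ and $f^*$ be those of $V^*$. Put $\Lambda(v)=\int_v^1(F^*)^{-1}(x)\,dx$. Direct integration shows that, for $x\ge-rq$,
$$
\Lambda(F^*(x))=E(V^*1\{V^*>x\})=c\,f^*(x)^3
$$
with a constant $c>0$. In particular $\Lambda\ge0$. By Fubini's theorem,
$$
E\{(V-l)V^*\}=\int_l^\infty E(V^*1\{V>x\})\,dx=\int_l^\infty\Lambda(F(x))\,dx .
$$
If $t=\infty$, then $EV^*=0$. Writing $V=\int_{\mathbb R}(1\{V>x\}-1\{x<0\})\,dx$ gives the same formula for $E(VV^*)$, with the integral taken over $\mathbb R$.

On the relevant range of integration, Hölder's inequality gives
$$
\int_0^1\Lambda^{2/3}=\int\Lambda(F)^{2/3}f\le\Big\{\int\Lambda(F)\Big\}^{2/3}J(V)^{1/3}.
$$
Equality holds for $V=V^*$ and $l=-rq$, because $\Lambda(F^*)$ is proportional to $(f^*)^3$. By (6.5), the left side therefore equals $J(V^*)^{1/3}$. This proves the lemma. ∎

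*Proof of Theorem 1.*

**Step 1: a competitor.** Fix $\lambda\in(0,1)$. By (6.5) we can choose $\alpha_0>\lambda a(t)$ such that, for all small $\epsilon>0$,
$$
\alpha_0^2+\big(\lambda\{E(V^*)^2\}^{1/2}+2\epsilon\big)^2<1 .
$$
Apply Lemma 3(b) in each class, with $V=\lambda V^*$, $l=-\lambda rq$ and $N=n_\pm$. Set $w_i=Y_iv_i$. By (B), the pair $(\alpha_0,w)$ arises from a unit vector. For large $n$ its projections satisfy
$$
Y_iz_i\ge\alpha_0\sqrt{t_n}-\lambda rq+\epsilon^2\ge\epsilon^2/2 .
$$
The last inequality uses (6.6) if $t<\infty$, and $\alpha_0>0$ if $t=\infty$. Hence $\theta\le\bar H(\epsilon^2/b)=o(b^2)$.

Since $J(\lambda V^*)=\lambda^{-2}J(V^*)$, the upper bound of Lemma 2 shows that this competitor has
$$
\limsup\frac{1/3-D}{b^2}\le\frac{\kappa J(V^*)}{3\lambda^2(1-\epsilon)^2}.
$$
The maximizer does at least as well. Letting $\epsilon\to0$ and then $\lambda\to1$ yields
$$
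\limsup\frac{1/3-D(\hat\beta_1)}{b^2}\le\frac{\kappa J(V^*)}3 .\tag{6.7}
$$

**Step 2: the limit of the maximizer.** From now on, $\alpha,w,z,\nu_\pm,\theta$ refer to $\hat\beta_1$. By (A), every subsequence has a further subsequence along which $\alpha\to\alpha_\infty$ and the empirical laws of $Y_iw_i$ in the two classes converge weakly, say to the laws of $V_+$ and $V_-$. Moreover,
$$
\alpha_\infty^2+\tfrac12(EV_+^2+EV_-^2)\le1 .\tag{6.8}
$$
The lower bound of Lemma 2, Lemma 3(a), (6.7) and the convention $\theta\le1/2$ give
$$
\tfrac12\{J(V_+)+J(V_-)\}\le J(V^*),\qquad\theta\to0 .\tag{6.9}
$$
The unknown constant $\kappa$ has cancelled. Realize $V_+,V_-,V^*$ as quantile functions of one uniform variable.

Suppose first that $t<\infty$. Then $\nu_\pm$ converges weakly to the law of $\pm(\alpha_\infty\sqrt t+V_\pm)$. We have
$$
\theta\ge\tfrac12(\nu_+\otimes\nu_-)\{(x,x'):x<x'\}.\tag{6.10}
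$$
The set in (6.10) is open, so it has probability zero under the limiting product law. Thus the essential infimum of the positive class is at least the essential supremum of the negative class. Equivalently, $l_\pm=\operatorname{ess\,inf}V_\pm$ are finite and
$$
l_++l_-\ge-2\alpha_\infty\sqrt t .
$$
Lemma 4, (6.9) and the convexity of $x^{-1/2}$ give the first inequality below. The second uses $EV^*\ge0$ and (6.6):
$$
1\le\frac12\sum_\pm E\{(V_\pm-l_\pm)V^*\}\le\frac12\sum_\pm E(V_\pm V^*)+\alpha_\infty a(t).
$$
If $t=\infty$, then $a(t)=0$, and the inequality between the outer terms follows in the same way from the last assertion of Lemma 4.

In both cases, combining this inequality with (6.5) and (6.8) gives
$$
\{\alpha_\infty-a(t)\}^2+\frac12\sum_\pm E(V_\pm-V^*)^2\le1+1-2=0 .
$$
Every subsequential limit is thereby identified. So $\alpha\to a(t)$, and both empirical laws converge weakly to the law of $V^*$. Each empirical second moment has lower limit at least $E(V^*)^2$, and (A) and (6.5) then force both to converge to that value.

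If $t=0$, then $\|z-w\|_n\to0$ and $V^*=2S_0$. The equal mixture of the laws of $\pm2S_0$ is the semicircle law. This proves (iii).

**Step 3: other directions.** Step 2 shows that $\|M\hat\beta_1\|\to1$. The matrix $M^TM$ is within $o(1)$ of the orthogonal projection onto the row space of $M$. Hence, in Euclidean norm,
$$
\hat\beta_1=M^TM\hat\beta_1+o(1)=\alpha u+W^TW\hat\beta_1/\tau+o(1).\tag{6.11}
$$
Multiplying by $g^T$ and using Lemma 1 proves (i).

**Step 4: the bound $1/3$.** Since $m_1=0$, we have $a(\infty)=0$. The inequality $a(t)^2<1/3$ is equivalent to $qm_q<1/11$. Because $\omega_q\ge\pi/4+q\sqrt{1-q^2}$, it suffices to prove
$$
11q(1-q^2)^{3/2}-3q\sqrt{1-q^2}<3\pi/4 .
$$
With $q=\sin(\psi/2)$ and $0\le\psi\le\pi$, this becomes $5\sin\psi+11\sin\psi\cos\psi<3\pi$. By the arithmetic–geometric mean inequality, the left side is at most
$$
2+\tfrac{25}8\sin^2\psi+\tfrac{33}8\sin^2\psi+\tfrac{22}3\cos^2\psi\le\tfrac{28}3<3\pi .
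$$
The maximum over $q\in[0,1]$ is attained by continuity, so it is below $1/3$. Taking $g=\Sigma^{-1}\mu/\|\Sigma^{-1}\mu\|$ in (i) completes the proof of (ii). ∎

### 6.2 Proof of Theorem 2

*Proof.* Under (4.1), $\tau=p$, $\rho\to\infty$ and $t_n\to0$. Since $W$ is independent of $\mu$, Lemma 1 holds for $g=u$, and the proof of Theorem 1 applies. Put $G=\mathbb X\mathbb X^T$. As $\|y\mu^T\|/\sqrt p=\sqrt{t_n}\to0$, we have $\|G/p-I_n\|\to0$ in probability. Write $z^{(j)}$ for the vector $z$ attached to $\hat\beta_j$.

**Step 1: from training projections to signal.** We claim that every unit vector $\beta$ that is a function of the training sample satisfies
$$
\mu^T\beta=\sqrt s\,\langle y,z\rangle_n+o_p(1).\tag{6.12}
$$
Let $\Pi=\mathbb X^TG^{-1}\mathbb X$. We have $\mathbb X\mu=\rho^2(y+Wu/\rho)$, with $\|Wu/\rho\|_n=O_p(1/\rho)$. Also $\|z\|_n\le1+o_p(1)$. Therefore
$$
\mu^T\Pi\beta=\sigma(\mathbb X\mu)^TG^{-1}z=\rho^2\sqrt{n/p}\,\{\langle y,z\rangle_n+o_p(1)\}.
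$$
Given the sample, $\mu$ has density proportional to $\exp(\mu^T\mathbb X^Ty)$ on its sphere. This law is invariant under the orthogonal maps that fix the row space of $\mathbb X$ pointwise. Hence
$$
E\big[\{\mu^T(I-\Pi)\beta\}^2\mid\text{sample}\big]\le\frac{\rho^2}{p-n}\to0,
$$
which proves (6.12).

By Theorem 1(iii), $\langle y,z^{(1)}\rangle_n\to2m_0=8/(3\pi)$. This gives the limit of $\mu^T\hat\beta_1$. In Steps 2 and 3 we again fix a realization, as in Section 6.1.

**Step 2: the later indexes are asymptotically maximal.** Fix $j\le d$ and $\epsilon\in(0,1/2)$. Choose a bounded atomless variable $\xi$ with
$$
E\xi=0,\qquad E\xi^2<1,\qquad P(\xi\le0)\le\epsilon .
$$
For example, take a small multiple of $U(\epsilon-B)$, where $U$ is uniform on $(0,1)$ and $B$ is an independent Bernoulli$(\epsilon)$ variable. Let $\xi_i$ be independent copies of $\xi$, and put
$$
\zeta_i=Y_i\xi_i,\qquad \gamma=\sigma\mathbb X^TG^{-1}\zeta .
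$$
The limits that follow are in probability with respect to the $\xi_i$.

We have $\mathbb X\gamma/\sigma=\zeta$ and $\|\gamma\|^2\to E\xi^2<1$. For $k<j$, the variable $\hat\beta_k^T\gamma=\sigma^2(z^{(k)})^TG^{-1}\zeta$ has mean zero and variance $O(1/n)$. Subtract from $\gamma$ its projection onto the span of $\hat\beta_1,\dots,\hat\beta_{j-1}$. Then complete the result to a unit vector by adding a vector orthogonal to these directions and to the rows of $\mathbb X$, which is possible once $p\ge n+d$. This produces a feasible competitor for $\hat\beta_j$ with $\|z-\zeta\|_n\to0$.

The class laws of this competitor converge weakly to those of $\xi$ and $-\xi$. For every $\delta>0$, (6.1) and the definition of $\theta$ give
$$
T_b(\nu_\pm)\le\nu_\pm^{\otimes2}\{|x-x'|\le\delta\}+2\bar H\Big(\frac\delta{2b}\Big),\qquad
\theta\le(\nu_+\otimes\nu_-)\{x\le x'+\delta\}+\bar H\Big(\frac\delta b\Big).
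$$
Let $n\to\infty$ and then $\delta\to0$. Since $\xi$ is atomless, $\bar T\to0$. Also
$$
\theta\le P(\xi_1+\xi_2\le0)+o_p(1)\le2\epsilon+o_p(1).
$$
By Lemma 2, $\liminf D(\hat\beta_j)\ge1/3-4\epsilon$, while always $D\le1/3$. Hence $D(\hat\beta_j)\to1/3$ and $MV_n(\hat\beta_j)\to1/12$. The lower bound of Lemma 2 now gives $\theta(\hat\beta_j)\to0$.

**Step 3: the later indexes carry no signal.** Let $j\ge2$. Multiplying (6.11) by $\hat\beta_j^T$, and using $a(0)=0$ and $t_n\to0$, we get
$$
\langle z^{(1)},z^{(j)}\rangle_n\to0 .
$$
The empirical laws of $(Y_i,z^{(1)}_i,z^{(j)}_i)$ are tight. Take any subsequence along which they converge weakly, say to the law of $(Y_0,Z_1,Z_j)$. By Theorem 1(iii), $EY_0=EZ_1=0$ and $Y_0Z_1>0$ almost surely. By $\theta(\hat\beta_j)\to0$ and (6.10), there is a constant $c$ such that $Y_0(Z_j-c)\ge0$ almost surely.

Under the empirical laws, the squares $(z^{(1)}_i)^2$ are uniformly integrable by Theorem 1(iii), and $\|z^{(j)}\|_n$ is bounded. By Cauchy–Schwarz, the products $z^{(1)}_iz^{(j)}_i$ and $Y_iz^{(j)}_i$ are uniformly integrable. Consequently
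$$
0=E(Z_1Z_j)=E\{Z_1(Z_j-c)\}=E\{(Y_0Z_1)\cdot Y_0(Z_j-c)\}.
$$
In the last expectation the first factor is positive and the second is nonnegative. So $Z_j=c$ almost surely, and $\langle y,z^{(j)}\rangle_n\to c\,EY_0=0$. This holds along every such subsequence. Together with (6.12), it proves (ii).

**Step 4: errors.** Let $\hat B=(\hat\beta_1,\dots,\hat\beta_d)$. Given $\mu$, the training sample and the new label $Y$, we have $\hat B^TX\sim N(Y\hat B^T\mu,I_d)$. Every classifier in (iii) therefore has conditional error at least $\Phi(-\|\hat B^T\mu\|)$. The rule $\operatorname{sign}(\hat\beta_1^TX)$ has conditional error $\Phi(-\mu^T\hat\beta_1)$. Part (iii) follows from (ii) and bounded convergence.

For (i), the posterior probability of $Y=\pm1$, given the sample and $X$, is proportional to the spherical average of $\exp\{\mu^T(\mathbb X^Ty\pm X)\}$. This average increases with $\|\mathbb X^Ty\pm X\|$. The optimal rule is therefore $\operatorname{sign}(\beta^TX)$ with $\beta=\mathbb X^Ty/\|\mathbb X^Ty\|$. For this vector,
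$$
z=\frac{Gy}{\sigma\sqrt{y^TGy}},\qquad\|z-y\|_n\to0
$$
in probability. By (6.12), its error tends to $\Phi(-\sqrt s)$. ∎

### 6.3 Proof of Theorem 3

*Proof.* Fix a realization as in Section 6.1, now with $b/R_n\to\infty$, where $R_n=\sqrt{1+t_n}$. By (A), $\|z\|_n\le(1+o(1))R_n$ uniformly over unit vectors. Let $\Delta$ be half the difference between the class means of $z$. Since $\hat p_\pm\to1/2$, we have uniformly
$$
\Delta=\alpha\sqrt{t_n}+\langle y,w\rangle_n+o(1).\tag{6.13}
$$

Let $j$ range over the positive class and $k$ over the negative class. Let $K_{ijk}$ be the mean value of $K$ between $(z_i-z_j)/b$ and $(z_i-z_k)/b$, and set $K_{ijk}=K(0)$ if these points coincide. With $A_\pm$ as in Lemma 2,
$$
b\{A_-(z_i)-A_+(z_i)\}=\operatorname*{avg}_{j,k}\,(z_j-z_k)K_{ijk}.
$$
By Cauchy–Schwarz,
$$
\frac1n\sum_i\big[b\{A_-(z_i)-A_+(z_i)\}-2K(0)\Delta\big]^2\le\operatorname*{avg}_{j,k}(z_j-z_k)^2\cdot\operatorname*{avg}_{i,j,k}\{K_{ijk}-K(0)\}^2 .
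$$
The first factor is $O(R_n^2)$. For fixed $\delta>0$, the proportion of indices with $|z_i|>\delta b$ is $O(R_n^2/b^2)=o(1)$. Since $K$ is bounded and continuous at $0$, the second factor tends to zero uniformly. Thus, uniformly over unit vectors,
$$
b\sqrt D=2K(0)|\Delta|+o(R_n).
$$

By (A), (B) and (6.13), the maximum of $|\Delta|$ is $(1+o(1))R_n$. Hence $\Delta(\hat\beta_1)/R_n\to1$. The same holds for the direction of $\bar X_+-\bar X_-$, which maximizes $\Delta$ exactly. For either vector, (A) and (6.13) give
$$
(\alpha-\sqrt{t_n}/R_n)^2+\|w-y/R_n\|_n^2\le2-2\Delta/R_n+o(1)\to0 .
$$
So $\alpha^2\to t/(1+t)$. Under (4.1) we also obtain $\langle y,z\rangle_n\to1$. The proof of (6.12) did not involve the bandwidth, so $\mu^T\hat\beta_1\to\sqrt s$ in probability, and the error tends to $\Phi(-\sqrt s)$. ∎

Finally, we verify the last claim of Section 4.2. Let $K$ be supported in $[-1,1]$, let $nb\to0$, and fix $\alpha\in[0,1)$. In each class, give the $Y_iw_i$ the values $2b,4b,\dots,2n_\pm b$. Then $\|w\|_n\to0$, so by (B) the pair $(\alpha,w)$ arises from a unit vector. For this vector, $\theta=0$ and $T_b(\nu_\pm)=1/(4n_\pm^2)$. Triples with three equal indices contribute that amount in every configuration, so these values are the smallest possible. By Lemma 2, the vector is a global maximizer.
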